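# Sharp error bounds for counterfactual tensor completion with ordinal policies and fused time factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a panel of $N$ units and $T$ periods, each unit receives one of $M$ ordered policies per period, and its other outcomes are missing. Zhen and Wang (2024) impute them by least squares over nonnegative CP tensors of rank at most $r$ with bounded factor rows, a monotone policy factor, and a time factor with $\kappa$ constant pieces. Under sub-Gaussian noise, we sharpen their error bound and remove their regularity condition on the time factor. For independent interventions, the error due to missingness is at most of order $\{N+\kappa\log(eT/\kappa)\}/(NT)$ for all $r$ and $M$, and the noise term stops growing with $M$ and $r$ beyond explicit thresholds. For uniform propensities, $M\ge2$, $\kappa\ge3$, $r\le\min(N,T)$ and a noise level at most the signal bound, our bound equals the worst-case risk of least squares up to absolute constants. It is then also minimax, except possibly for a factor $\log(eT/\kappa)$ at low noise. For history-dependent interventions, the upper bound persists up to one logarithmic factor.

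*Key words and phrases.* Causal inference, minimax rate, ordinal treatment, sequential intervention, tensor decomposition.

## 1. Introduction

A government choosing among mobility restrictions of increasing strength observes only the outcome of the restriction it adopts. To predict the others, Zhen and Wang (2024) arranged the expected potential outcomes in a unit-by-policy-by-time tensor and fitted a nonnegative CANDECOMP/PARAFAC (CP) model with ordinal and fusion constraints. Their Theorem 5.1 bounds the propensity-weighted mean squared error by a quantity of order

$$
\max\left\{\frac{\sigma^2 r\{(N+M+\kappa)\log(NT)+\kappa\log r\}}{NT},\ \xi^6\sqrt{\frac{\log(NT)}{NT}}\right\},\tag{1}
$$

where $\sigma$ is the noise level and $\xi$ bounds the rows of the factors. It requires independent and identically distributed interventions and a Lipschitz condition on the time factor. Interventions that react to past outcomes were left as an open direction.

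Several guarantees are available for general noisy tensor completion. Jain, Gutierrez and Haupt (2017) and Chen et al. (2026) obtain the parameter count times a logarithm, divided by the sample size. Cai et al. (2019) and Xia, Yuan and Zhang (2021) give efficient and nearly optimal methods under incoherence and signal strength conditions. Closest to the present constraint, Ghadermarzy, Plan and Yılmaz (2019) bound the factor rows and obtain the order $\{(N+M+T)/(NT)\}^{1/2}$ from $NT$ independently sampled entries. Monotone factorizations are studied by McCormack (2025). In causal panels, Luo and Zhang (2026) consider multiple treatments, while Mandal and Parkes (2019), Farias, Li and Peng (2021) and Dwivedi et al. (2022) allow dependent assignments in other models. These results do not quantify the joint benefit of the ordinal and fusion structures.

This paper makes three contributions. First, for independent interventions and sub-Gaussian noise, we replace (1) with a rate in which the missing pattern costs $\xi^6\{N+\kappa\log(eT/\kappa)\}/(NT)$, whatever the rank and the number of policies. The ordinal structure also caps the cost of the policy mode at the isotonic order $(NT)^{-2/3}$, for all $r$ columns together. Second, for uniform propensities and the parameter range of Theorem 4.2, we show that this rate is exact for least squares, and minimax apart from one logarithm at low noise. Third, we allow arbitrary history-dependent propensities, with conditionally sub-Gaussian noise, at the price of at most one logarithmic factor.

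Sections 2 and 3 give the notation and the model. Section 4 states the results, and Section 5 discusses their limits. Lemmas and proofs are collected in the Appendix.

## 2. Notations

Write $[n]=\{1,\dots,n\}$, $\circ$ for the outer product, and $\|\cdot\|$ for the Euclidean norm. The rows and columns of a matrix $U$ are $U_{n,:}$ and $U_{:,k}$. The indicator of a set $B$ is $\mathbf 1_B$, and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote positive absolute constants that may change between occurrences. For $1\le\kappa\le T$, put

$$
S=NT,\qquad K=\kappa\log(eT/\kappa),\qquad D=N+K.
$$

Then $\max\{\kappa,\log(eT)\}\le K\le T$ and $\log(2S)\le D$. There are at most $e^K$ partitions of $[T]$ into $\kappa$ intervals.

## 3. Dynamic counterfactual prediction

### 3.1. Counterfactual model

At time $t$, unit $n$ receives the policy $X_{n,t}\in[M]$, and we observe

$$
Y_{n,t}=\Theta^*_{n,X_{n,t},t}+Z_{n,t}.
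$$

Here $\Theta^*\in\mathbb R^{N\times M\times T}$ is the deterministic tensor of expected potential outcomes. With $p_{n,t}(m)$ the propensity of policy $m$, define

$$
\|\mathcal T\|_{F(p)}^2=\sum_{n,m,t}p_{n,t}(m)\mathcal T_{n,m,t}^2,\qquad
\operatorname{Err}(\Theta)=\frac1S\|\Theta-\Theta^*\|_{F(p)}^2 .
$$

When $p_{n,t}$ does not depend on $(n,t)$, this is the error bounded in (1).

### 3.2. Nonnegative tensor decomposition

Let $\Gamma$ consist of the tensors $\Theta=\sum_{k=1}^rU_{:,k}\circ V_{:,k}\circ W_{:,k}$ such that

- $U,V,W$ are nonnegative, and all their rows have norm at most $\xi$;
- every column of $V$ is nondecreasing;
- every column of $W$ has at most $\kappa-1$ jumps.

All entries of such a tensor lie in $[0,\xi^3]$. We assume $\Theta^*\in\Gamma$ throughout.

The row bound is placed on the structured factorization, as Zhen and Wang (2024) do when they bound the values of $W$. If it is known only for some other factorization, each nonnegative rank-one term is still at most $\xi^3$ entrywise. Rescaling the columns then gives our condition with $\sqrt r\,\xi$ in place of $\xi$.

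We study all $\hat\Theta\in\Gamma$ that satisfy, for some $\eta\ge0$,

$$
L(\hat\Theta)\le L(\Theta^*)+\eta,\qquad L(\Theta)=\frac1{2S}\sum_{n,t}(Y_{n,t}-\Theta_{n,X_{n,t},t})^2.\tag{2}
$$

A least squares estimator, meaning a minimizer of $L$ over the compact set $\Gamma$, satisfies (2) with $\eta=0$.

## 4. Theoretical properties

### 4.1. Independent interventions

**Assumption A.** The $X_{n,t}$ are independent, with arbitrary laws $p_{n,t}$ on $[M]$.

The propensities may be unknown, may vary with $(n,t)$, and may vanish.

**Assumption B.** Given all interventions $X$, the $Z_{n,t}$ are independent and $\mathbb E(e^{\lambda Z_{n,t}}\mid X)\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$, where $\sigma>0$.

We do not use Assumption C of Zhen and Wang (2024), which controls the distance between any two time factors by the distance between their segment values. That condition fails when $1<\kappa<T$, because two factors can have equal segment values and different change points.

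Define

$$
\rho=\Big(\frac{\xi^6NT}{\sigma^2}\Big)^{1/3},\qquad
d_*=\min\big\{r(D+M),\ rD+\rho,\ \rho D^{2/3}\big\},\qquad
\epsilon_*=\frac{\xi^6D+\sigma^2d_*}{NT}.
$$

**Theorem 4.1.** *Under Assumptions A and B, for every $x\ge1$, with probability at least $1-2e^{-x}$, every $\hat\Theta\in\Gamma$ satisfying (2) obeys*

$$
\operatorname{Err}(\hat\Theta)\le C\Big\{\epsilon_*+\eta+\frac{(\sigma^2+\xi^6)x}{NT}\Big\}.
$$

The three terms of $d_*$ describe three regimes. In the first, all parameters are counted, and the only logarithm is the familiar cost of locating change points (Gao, Han and Zhang (2020)). Once $rM>\rho$, additional policy levels are free: the whole policy factor costs as much as one isotonic regression (Zhang (2002)). Once $r>\rho D^{-1/3}$, additional components are free as well. In particular, for every $M$ and $r$,

$$
\epsilon_*\le\frac{\xi^6D}{NT}+\Big(\frac{\xi^3\sigma^2D}{NT}\Big)^{2/3}.\tag{3}
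$$

For fixed $\sigma$ and $\xi$, least squares is therefore consistent whenever $D=o(NT)$. In comparison, (1) needs $r(N+M+\kappa)\log(NT)=o(NT)$. If $M,r,\kappa$ are also fixed, the rate improves from

$$
\frac{\log(NT)}{T}+\sqrt{\frac{\log(NT)}{NT}}\qquad\text{to}\qquad\frac1T+\frac{\log T}{NT}.
$$

When $\sigma$ is very small, (1) can be smaller than $\epsilon_*$, but (1) is not valid in that generality. Take $r=\xi=1$, $M=2$, $\kappa=T$, uniform propensities, no noise, and $\Theta^*=\mathbf 1\circ(0,1)^\top\circ\mathbf 1_{\{1\}}$. Replacing the first factor by the indicator of $\{n:X_{n,1}=2\}$ fits the data exactly. For fixed $T$ and $N\to\infty$, its error tends to $1/(4T)$, whereas (1) with $\sigma=1/N$ tends to zero.

As for the unweighted error, if all propensities are at least $p_{\min}$, then $\|\hat\Theta-\Theta^*\|_F^2/(NMT)\le\operatorname{Err}(\hat\Theta)/(Mp_{\min})$. Monotonicity permits a weaker overlap condition. Suppose $[M]$ is split into intervals $B$ of at most $b$ levels, with $p_{n,t}(B)\ge\alpha|B|/M$ for some $\alpha>0$. Then

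$$
\frac{\|\hat\Theta-\Theta^*\|_F^2}{NMT}\le\frac2\alpha\operatorname{Err}(\hat\Theta)+\frac{8\xi^6b}{M}.
$$

To see this, fix $(n,t)$, let $\Delta_m$ be the error at level $m$, and let $o_B$ be the sum of the oscillations of the two tensors on $B$. Then $\sum_Bo_B\le2\xi^3$ and $\Delta_m^2\le2\Delta_{m'}^2+2o_B^2$ for $m,m'\in B$. Average over $m'\in B$ with the propensities as weights, and sum over $m$.

### 4.2. Sharpness

Let $\mathcal P$ be the following class of models. The interventions are independent and uniform on $[M]$. The potential outcomes are nonnegative, mutually independent, independent of the interventions, and sub-Gaussian with parameter $\sigma$ about a mean tensor in $\Gamma$.

**Theorem 4.2.** *Suppose $M\ge2$, $3\le\kappa\le T$, $r\le\min(N,T)$ and $0<\sigma\le\xi^3$.*

*(i) With the infimum over all estimators,*

$$
\inf_{\hat\Theta}\sup_{\mathcal P}\mathbb E\operatorname{Err}(\hat\Theta)\ge c\,\frac{\xi^6(N+\kappa)+\sigma^2d_*}{NT}.
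$$

*(ii) With the outer supremum over all least squares estimators,*

$$
c\,\epsilon_*\le\sup_{\hat\Theta}\sup_{\mathcal P}\mathbb E\operatorname{Err}(\hat\Theta)\le C\epsilon_*.
$$

By (ii), no theorem covering all estimators in (2) can have a smaller rate in this range. By (i), least squares is minimax optimal there if $\sigma\asymp\xi^3$ or $K=O(N+\kappa)$. In the remaining cases, the gap is at most of order $\log(eT/\kappa)$.

### 4.3. History-dependent interventions

Order the pairs $i=(n,t)$ by time and then by unit.

**Assumption S.** The pairs $(X_i,Z_i)$ are adapted to a filtration $(\mathcal F_i)$, the propensity $p_i$ is the conditional law of $X_i$ given $\mathcal F_{i-1}$, and $\mathbb E(e^{\lambda Z_i}\mid\mathcal F_{i-1},X_i)\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$.

A policy may thus depend in any way on the earlier outcomes of all units. The error is weighted by the realized propensities. Put $D'=D+\log M$ and $\Lambda=1+\log(M+\rho)$.

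**Theorem 4.3.** *Under Assumption S, the conclusion of Theorem 4.1 holds with $\epsilon_*$ replaced by*

$$
\frac{\xi^6D'+\sigma^2\min\{\Lambda d_*,\ \rho D'^{\,2/3}\}}{NT}\le\Lambda\epsilon_*.
$$

Hence the guarantee (3) survives with $D+\log M$ in place of $D$.

The term $\log M$ cannot be deleted. Take $\Theta^*=0$, no noise, and $j\le S$ with $2^j<M$. Start from the interval $(a,a']=(1,2^j+1]$. At each of $j$ steps, assign $a$ or the midpoint $b$ with equal probability, and continue with $(a,b]$ or $(b,a']$, respectively. Afterwards always assign level 1. The final interval contains one integer $l$, which exceeds all assigned levels. Thus $\xi^3\,\mathbf 1\circ\mathbf 1_{[l,M]}\circ\mathbf 1$ fits the data exactly. Each draw of $a$ adds $\xi^6/(2S)$ to its error, so the expected error is at least $\xi^6j/(4S)$.

## 5. Conclusion and discussions

The ordinal structure bounds each column of the policy factor by its last entry and makes the column compressible. Under independent interventions, these two facts remove $r$ and $M$ from the cost of missingness and limit their effect on the noise term.

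Three questions remain open. We have not determined how much of the low-noise factor $\log(eT/\kappa)$ another estimator could remove. We do not know whether $\Lambda$ is needed in Theorem 4.3. Finally, like Theorem 5.1 of Zhen and Wang (2024), our results do not show that a polynomial-time algorithm reaches (2).

## Appendix: lemmas and proofs

Dividing the outcomes by $\xi^3$, we take $\xi=1$. Write $\Delta=\Theta-\Theta^*$ and

$$
\|\mathcal T\|_X^2=\sum_{n,t}\mathcal T_{n,X_{n,t},t}^2,\qquad
G(\Theta)=4\sum_{n,t}Z_{n,t}\Delta_{n,X_{n,t},t}-\|\Delta\|_X^2 .
$$

Expanding the squares gives

$$
\|\Delta\|_X^2=4S\{L(\Theta)-L(\Theta^*)\}+G(\Theta).\tag{4}
$$

### A.1. The missing pattern

We compare level sets scale by scale, an idea used for restricted isometries by Haviv and Regev (2016). For max-norm bounded matrices, Foygel and Srebro (2011) obtained fast noiseless rates with extra logarithms. Here monotonicity makes the costs of the scales summable.

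**Lemma A.1.** *Let $x\ge0$. Under Assumption S, with probability at least $1-e^{-x}$, all $\Theta\in\Gamma$ satisfy*

$$
\|\Delta\|_{F(p)}^2\le C\{\|\Delta\|_X^2+D'+x\}.
$$

*Under Assumption A, the same holds with $D$ in place of $D'$.*

*Proof. Step 1: rounding.* Fix $\Theta\in\Gamma$ and $\gamma=2^{-j}$ with $j\ge0$. Let $h_k=\lfloor V_{M,k}/\gamma\rfloor$ and $h=h(j)=\sum_kh_k$. Then

$$
\sum_{j\ge0}4^{-j}h(j)\le\sum_kV_{M,k}\sum_{j:\,2^{-j}\le V_{M,k}}2^{-j}\le2\|V_{M,:}\|^2\le2.\tag{5}
$$

Round $V$ down to multiples of $\gamma$. Each tensor entry changes by at most $\gamma\sum_kU_{n,k}W_{t,k}\le\gamma$. By monotonicity, the columns with $h_k=0$ vanish. Relabel the others as $1,\dots,s$, where $s\le h$.

Next round the $k$th columns of $U$ and $W$ down to multiples of $1/(h_k\sqrt h)$. The further change is at most $\gamma h^{-1/2}\sum_{k\le s}(U_{n,k}+W_{t,k})\le2\gamma$. The resulting tensor $\Theta^{(j)}$ is therefore within $3\gamma$ of $\Theta$ entrywise.

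*Step 2: counting.* Let $\mathcal N_{j,h}$ be the set of all $\Theta^{(j)}$ that arise with $h(j)=h$. For $h=0$ it contains only zero. For $h\ge1$, there are at most $2^h$ sequences $(h_1,\dots,h_s)$, and then at most $M^h$ choices of the rounded $V$.

A rounded entry of $U$ is determined by $\lfloor\sqrt h\,U_{n,k}\rfloor$ and one of $h_k$ remainders. In each row these integer parts sum to at most $\sqrt{sh}\le h$. So each row has at most $\binom{h+s}{s}\prod_kh_k\le(4e)^h$ possibilities.

For $W$, there are at most $e^{hK}$ choices of partitions and $e^{h\kappa}$ choices of remainders. The $s\kappa$ integer parts, one for each segment, sum to at most $hT$. They have at most $\binom{hT+h\kappa}{h\kappa}\le e^{2hK}$ possibilities. Altogether, $|\mathcal N_{j,h}|\le e^{4hD'}$.

*Step 3: level sets.* For a set $E$ of tensor indices, let $P(E)=\sum_{(n,m,t)\in E}p_{n,t}(m)$, and let $\hat P(E)$ count its observed indices. A Bernoulli variable $\beta$ with mean $q$ satisfies $\mathbb Ee^{-\beta}\le e^{-q/2}$. Successive conditioning gives $\mathbb E\exp\{P(E)/2-\hat P(E)\}\le1$ for deterministic $E$. Thus $P(E)\le2\hat P(E)+2y$ except with probability $e^{-y}$.

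Apply this to $E=\{|\mathcal T-\Theta^*|>6\cdot2^{-j}\}$ for all $j,h$ and $\mathcal T\in\mathcal N_{j,h}$, with $y=5hD'+j+2+x$. The failure probabilities sum to at most $e^{-x}$. Off the failure event, for all $\Theta$ and $j$,

$$
P(|\Delta|>9\cdot2^{-j})\le2\hat P(|\Delta|>3\cdot2^{-j})+2\{5h(j)D'+j+2+x\}.\tag{6}
$$

For $0\le z\le1$,

$$
z^2\le324\sum_{j\ge0}4^{-j}1\{z>9\cdot2^{-j}\},\qquad\sum_{j\ge0}4^{-j}1\{z>3\cdot2^{-j}\}\le z^2.
$$

Multiply (6) by $4^{-j}$, sum, and use (5). For an absolute constant $C_1$,

$$
\Phi(X,p):=\sup_{\Gamma}\big\{\|\Delta\|_{F(p)}^2-648\|\Delta\|_X^2\big\}\le C_1(D'+x).
$$

This proves the first claim, without using any condition on the noise. Integrating the tail also gives $\mathbb E\exp\{\Phi/(2C_1)\}\le2e^{D'/2}$.

*Step 4: removing $\log M$.* Under Assumption A, let $X'$ be an independent copy of $X$. Let $\bar p_{n,t}$ be the average of the point masses at $X_{n,t}$ and $X'_{n,t}$. Since $\|\Delta\|_{X'}^2\le2\|\Delta\|_{F(\bar p)}^2$,

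$$
\Psi:=\sup_\Gamma\big\{\|\Delta\|_{F(p)}^2-1296\|\Delta\|_X^2\big\}\le2\,\mathbb E\{\Phi(X,\bar p)\mid X\}.
$$

Given $\bar p$, the $X_{n,t}$ are independent with laws $\bar p_{n,t}$, and together these laws charge at most $2S$ levels. Restriction to those levels preserves all constraints in $\Gamma$. Jensen's inequality and Step 3 give

$$
\mathbb Ee^{\Psi/(4C_1)}\le2e^{\{D+\log(2S)\}/2}\le2e^D.
$$

Markov's inequality finishes the proof. ∎

### A.2. The noise under independent interventions

The next lemma combines the random separation argument of Dudley (1978) with the following theorem of Warren (1968). If $q\ge d$, then $q$ real polynomials of degree at most 3 in $d$ variables realize at most $(12eq/d)^d$ sign vectors in $\{\pm1\}^q$. Srebro, Alon and Jaakkola (2004) applied that theorem to low-rank matrices. See Zhang and Kileel (2023) for related covering bounds.

**Lemma A.2.** *Let $F:\mathbb R^d\to\mathbb R^S$ be polynomial of degree at most 3, with $d\ge1$. Let $Z$ have independent centered coordinates that are sub-Gaussian with parameter $\sigma$. With probability at least $1-e^{-x}$,*

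$$
\sup_z\{4\langle Z,F(z)\rangle-\|F(z)\|^2\}\le C\sigma^2(d+x).
$$

*Proof.* Let $\mathcal B=\{F(z)/\|F(z)\|:F(z)\ne0\}$, and take $J\ge2$ points of $\mathcal B$ that are $\delta$-separated. A Gaussian hyperplane separates a given pair with probability at least $\delta/\pi$. By a union bound, some $q=d+\lceil2\pi\delta^{-1}\log J\rceil$ hyperplanes give the points distinct sign vectors in $\{\pm1\}^q$.

By Warren's theorem, $y=J^{1/d}$ satisfies $y\le12e(2+2\pi\delta^{-1}\log y)$. As $\log y\le\sqrt y$, this gives $J\le(C/\delta)^{2d}$. Dudley's entropy bound in tail form (Vershynin (2018), Theorem 8.1.6) now yields

$$
\sup_{b\in\mathcal B}|\langle Z,b\rangle|\le C\sigma\Big\{\int_0^2\sqrt{d\log(C/\delta)}\,d\delta+\sqrt x\Big\}\le C\sigma(\sqrt d+\sqrt x)
$$

with probability at least $1-e^{-x}$. Conclude with $4at-t^2\le4a^2$. ∎

The following is an unbiased version of tree approximation (Cohen et al. (2001)). We write $\tilde{\mathbb E}$ for expectation over auxiliary randomness.

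**Lemma A.3.** *Let $\mu$ be a strictly positive measure on $[M]$ with mass at most 1. There are sets $B_v\subset[M]$, indexed by the nodes of the infinite binary tree and depending only on $\mu$, with the following property. For every nondecreasing $f\ge0$ with $f_M=1$ and every $H\ge1$, there are a random finite rooted subtree $A$ and a random $\tilde f\in\operatorname{span}\{\mathbf 1_{B_v}:v\in A\}$ such that*

$$
\tilde{\mathbb E}\tilde f=f,\qquad\tilde{\mathbb E}\|\tilde f-f\|_{L_2(\mu)}^2\le C/H^2,\qquad\tilde{\mathbb E}|A|\le CH.
$$

*Proof.* The nodes are $(j,i)$ with $0\le i<2^j$, and the parent of $(j,i)$ is $(j-1,\lfloor i/2\rfloor)$. The numbers $z_l=\mu([l-1])\in[0,1)$ are strictly increasing. Let $\pi_j(l)$ be the least $l'$ with $\lfloor2^jz_{l'}\rfloor=\lfloor2^jz_l\rfloor$. Then $\pi_0(l)=1$, and for some $j_*$ we have $\pi_{j_*}(l)=l$ for all $l$.

Assign $[M]$ to the root. For $j\ge1$, assign $[\pi_{j-1}(l),\pi_j(l))$ to the node $(j,\lfloor2^jz_l\rfloor)$. This interval depends only on the node and has mass at most $2^{1-j}$. The other nodes receive the empty set.

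The vector $f$ is a convex combination of the steps $\mathbf 1-\mathbf 1_{[1,l)}$. Telescoping each step gives

$$
f=\mathbf 1-\sum_{j=1}^{j_*}\sum_ib_{j,i}\mathbf 1_{B_{j,i}},\qquad b_{j,i}\ge0,\quad\sum_ib_{j,i}=1.
$$

Keep all nodes up to depth $j_0=\lceil\log_2H\rceil$. At depth $j=j_0+a\le j_*$ with $a\ge1$, keep each node independently with probability $\min(1,H2^{-a/2}b_{j,i})$, and divide a kept coefficient by this probability. The resulting $\tilde f$ is unbiased. Depth $j_0+a$ contributes variance at most

$$
H^{-1}2^{a/2}\,2^{1-j_0-a}\le2H^{-2}2^{-a/2},
$$

which is summable in $a$. Let $A$ consist of the kept nodes and their ancestors. Then $\tilde{\mathbb E}|A|\le2^{j_0+1}+\sum_{a\ge1}aH2^{-a/2}\le CH$. ∎

We now randomize the whole tensor. This follows Maurey's method (Pisier (1981)) as used in aggregation (Tsybakov (2003)), combined with weighted union bounds (Barron, Birgé and Massart (1999)).

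Discard zero components and write $\Theta=\sum_ka_k\mathcal R_k$, where $\mathcal R_k=u_k\circ f_k\circ w_k$, $\|u_k\|^2=N$, $\|w_k\|^2=T$, and $f_k$ has last entry 1. Hölder's inequality gives

$$
\sum_ka_k^{2/3}\le\big(\|V_{M,:}\|^2\,\|U\|_F^2\,\|W\|_F^2/S\big)^{1/3}\le1.
$$

The same exponent appears in the theory of the max-quasinorm (Harris and Zhu (2021)). Put $J_k=\rho a_k^{2/3}$, so that $\sum_kJ_k\le\rho$ and $Sa_k^2=\sigma^2J_k^3$. For a threshold $D_0\ge1$, let $q_k=\min\{1,(J_k^3/D_0)^{1/2}\}$. Since $q_k\le J_kD_0^{-1/3}$,

$$
D_0\sum_kq_k\le\min(rD_0,\rho D_0^{2/3}).\tag{7}
$$

Suppose $\tilde{\mathcal R}_k$ is unbiased for $\mathcal R_k$ and satisfies

$$
\tilde{\mathbb E}\|\tilde{\mathcal R}_k-\mathcal R_k\|_X^2\le CS/H_k^2,\tag{8}
$$

where $H_k=1$ whenever $q_k<1$. Let $\beta_k$ be Bernoulli with mean $q_k$, take all these variables independent, and set $\tilde\Theta=\sum_k\beta_kq_k^{-1}a_k\tilde{\mathcal R}_k$.

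As $\|\mathcal R_k\|_X^2\le S$, the $k$th summand has variance at most $\sigma^2J_k^3(q_k^{-1}-1+Cq_k^{-1}H_k^{-2})$. If $q_k<1$, this is at most $C\sigma^2D_0q_k$. Since $G$ is quadratic and $\tilde{\mathbb E}\tilde\Theta=\Theta$,

$$
G(\Theta)=\tilde{\mathbb E}G(\tilde\Theta)+\tilde{\mathbb E}\|\tilde\Theta-\Theta\|_X^2
\le\tilde{\mathbb E}G(\tilde\Theta)+C\sigma^2\Big\{D_0\sum_kq_k+\sum_{k:q_k=1}\frac{J_k^3}{H_k^2}\Big\}.\tag{9}
$$

**Lemma A.4.** *Under Assumption B, for $x\ge1$, we have $\sup_\Gamma G\le C\sigma^2(d_*+x)$ with probability at least $1-e^{-x}$.*

*Proof.* Condition on $X$. The set $\Gamma$ lies in the union of at most $e^{rK}$ images of cubic maps in $r(N+M+\kappa)$ variables. By Lemma A.2, with probability at least $1-e^{-x}/2$,

$$
\sup_\Gamma G\le C\sigma^2\{r(D+M)+x\}.\tag{10}
$$

For the other two bounds, define the *type* $\tau$ of a normalized component $u\circ f\circ w$. It consists of a partition of $[T]$ into $\kappa$ intervals on which $w$ is constant, together with the integer vectors $\bar u=\lfloor u\rfloor+\mathbf 1$ and $\bar w=\lfloor w\rfloor+\mathbf 1$. Their entries sum to at most $2N$ and $2T$. Hence there are at most $e^K\binom{2N}N\binom{2T}\kappa\le e^{3D}$ types. Set

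$$
\mu_\tau(m)=\frac1{2M}+\frac1{32S}\sum_{n,t}\bar u_n^2\bar w_t^2\,1\{X_{n,t}=m\}.
$$

Its mass is at most 1, because $\|\bar u\|^2\le4N$ and $\|\bar w\|^2\le4T$. Moreover, for every $g\in\mathbb R^M$,

$$
\|u\circ g\circ w\|_X^2\le32S\|g\|_{L_2(\mu_\tau)}^2.\tag{11}
$$

A *label* is a pair $(\tau,A)$, with $A$ a finite rooted subtree, and its cost is $D+|A|$. It represents all tensors $u'\circ g\circ w'$ in which $u'$ is arbitrary, $w'$ is constant on the intervals of $\tau$, and $g$ lies in the span that Lemma A.3 attaches to $\mu_\tau$ and $A$. A finite list of labels, possibly empty, represents the sums of such tensors. If its total cost is $\ell$, these sums form a cubic image with at most $\ell$ variables.

There are at most $4^a$ rooted subtrees with $a$ nodes, so the sum of $e^{-4(D+|A|)}$ over labels is below $1/2$. The sum of $e^{-4\ell}$ over lists is therefore at most 2. By Lemma A.2 and a union bound, with probability at least $1-e^{-x}/2$,

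$$
G(\mathcal T)\le C\sigma^2(\ell+x)\quad\text{whenever $\mathcal T$ is represented by a list of cost }\ell.\tag{12}
$$

On this event, fix $\Theta\in\Gamma$ and take $D_0=D$. When $q_k=1$, choose $H_k=J_k\ge1$. Let $\tilde{\mathcal R}_k=u_k\circ\tilde f_k\circ w_k$, with $\tilde f_k$ given by Lemma A.3 for $H_k$ and the measure of the $k$th type. Then (11) gives (8).

The tensor $\tilde\Theta$ is represented by a list with expected cost at most $\sum_kq_k(D+CH_k)\le C(D\sum_kq_k+\rho)$. Now (7), (9) and (12) give

$$
G(\Theta)\le C\sigma^2\{\min(rD,\rho D^{2/3})+\rho+x\}.
$$

Since $\rho\le\rho D^{2/3}$, this and (10) prove the lemma. ∎

**Proof of Theorem 4.1.** By (2) and (4), $\|\hat\Theta-\Theta^*\|_X^2\le4S\eta+\sup_\Gamma G$. Apply Lemmas A.1 and A.4. ∎

### A.3. Proof of Theorem 4.3

By (4) and Lemma A.1, it suffices to bound $\sup_\Gamma G$. We can no longer condition on $X$, so we use a countable family that does not depend on the data. For a fixed tensor $\mathcal T$, Assumption S and successive conditioning give

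$$
\mathbb E\exp\{G(\mathcal T)/(8\sigma^2)\}\le1.\tag{13}
$$

Take $D_0=D'$ and $b_k=\lceil J_k^{3/2}/q_k\rceil$. Since $J_k^{3/2}/q_k=\max(J_k^{3/2},\sqrt{D'})\ge1$, the number $\theta_k=J_k^{3/2}/(q_kb_k)$ lies in $[1/2,1]$. Let $g_k=\theta_kf_k$.

For an integer $H=H_k$, round each of $u_k,g_k,w_k$ by the map $y\mapsto\lfloor Hy+\zeta\rfloor/H$, using one independent uniform $\zeta\in[0,1)$ per vector. This rounding is unbiased and moves entries by at most $1/H$. It preserves monotonicity, constant segments and the range $[0,1]$.

Set $\tilde{\mathcal R}_k=\theta_k^{-1}\tilde u_k\circ\tilde g_k\circ\tilde w_k$. Its error at $(n,m,t)$ is at most $6(u_{k,n}+1)(w_{k,t}+1)/H$, so (8) holds for every realization of $X$. A retained summand of $\tilde\Theta$ equals $\sigma S^{-1/2}b_k\,\tilde u_k\circ\tilde g_k\circ\tilde w_k$.

Label such a summand by $(b,H,\tilde u,\tilde g,\tilde w)$, with cost

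$$
D\log(eH)+\log\binom{M+H}M+\log b.
$$

The nonnegative integer vectors $H\tilde u$ and $H\tilde w$ have sums at most $(H+1)N$ and $(H+1)T$. For given $(b,H)$, the number of labels is thus at most

$$
\binom{(H+2)N}N\,e^K\binom{(H+1)T+\kappa}{\kappa}\binom{M+H}M\le(eH)^{CD}\binom{M+H}M.
$$

For a large absolute constant $C_2$, the sum of $\exp(-C_2\cdot\text{cost})$ over all labels is at most $1/2$. By (13) and a union bound over lists, (12) holds for these labels with probability at least $1-e^{-x}$.

Insert (12) into (9). A component with $q_k<1$ contributes at most $C\sigma^2D'q_k$. For a component with $q_k=1$, any choice $H_k\ge J_kD'^{-1/3}$ gives $b_k\le2H_k^{3/2}\sqrt{D'}$. Its contribution is then at most $C\sigma^2$ times

$$
D'+D\log H_k+\min\{H_k\log(M+1),\,M\log(H_k+1)\}+J_k^3/H_k^2.
$$

The choices $H_k=\lceil J_k^{3/2}\rceil$, $\lceil J_k\rceil$ and $\lceil J_kD'^{-1/3}\rceil$ bound this expression by $C\Lambda(D+M)$, $C\Lambda(D+J_k)$ and $CJ_kD'^{\,2/3}$, respectively. Sum over $k$ for each choice, using (7), $\sum_kJ_k\le\rho$ and $D'\le\Lambda D$. This gives

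$$
\sup_\Gamma G\le C\sigma^2\big[\min\{\Lambda d_*,\rho D'^{\,2/3}\}+x\big].\qquad∎
$$

### A.4. Proof of Theorem 4.2

Let $R=\inf_{\hat\Theta}\sup_{\mathcal P}\mathbb E\|\hat\Theta-\Theta^*\|_{F(p)}^2$, and recall that now $\sigma\le1$. We use a standard combination of the arguments of Assouad and Fano.

**Lemma A.5.** *Let $E_{b,l}$, for $b\in[B]$ and $l\in[Q]$, be disjoint index sets with $\|\mathbf 1_{E_{b,l}}\|_{F(p)}^2=\nu>0$, and put $E_{b,0}=\emptyset$. Let $\Omega\subset\{0,\dots,Q\}^B$ be nonempty. Suppose that at every point of $\Omega$, each coordinate has at least $Q_0\ge2$ admissible values when the others are held fixed. Suppose also that $\Theta^0\ge1/8$ entrywise and that $\Theta^0+\delta\sum_b\mathbf 1_{E_{b,\omega_b}}\in\Gamma$ for all $\omega\in\Omega$ and $0\le\delta\le\delta_0$. Then*

$$
R\ge cB\min\{\delta_0^2\nu,\ \sigma^2\nu,\ \sigma^2\log Q_0\}.
$$

*Proof.* Take $\delta^2=\min\{\delta_0^2,\sigma^2/64,\sigma^2\log Q_0/(128\nu)\}$ and draw $\omega$ uniformly from $\Omega$. Let each potential outcome take the two values $\Theta^0_{n,m,t}\pm\sigma/8$, with the required mean. These models belong to $\mathcal P$.

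Condition on all coordinates except $\omega_b$, which is then uniform on $Q_1\ge Q_0$ values. The Kullback–Leibler divergence from the data law with $\omega_b=l$ to that with $\omega_b=0$ is at most $64\delta^2\nu/\sigma^2\le\frac12\log Q_1$. This also bounds the mutual information.

By Fano's inequality, any decoder of $\omega_b$ has an error probability $q$ whose binary entropy is at least $(1/2-q)\log Q_1$. This forces $q\ge1/20$. Decode by the candidate nearest to $\hat\Theta$ on $\bigcup_lE_{b,l}$. A mistake implies squared error at least $\delta^2\nu/4$ on that set. Sum over $b$. ∎

We apply the lemma to each mode. Let $r'=\max(1,r-1)$. For $s\le r'$, take disjoint intervals $I_1,\dots,I_s\subset[N]$ of length $\lfloor N/s\rfloor$ and $I'_1,\dots,I'_s\subset[T]$ of length $\lfloor T/s\rfloor$.

Each construction below has $s$ components and row norms at most $1/2$. Adding the constant $1/8$ keeps it in $\Gamma$. If $s\ge2$, use one more component with all factor entries $1/2$. If $s=1$, two of the factors equal $\mathbf 1/2$, and we add $\mathbf 1/2$ to the third.

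*Unit mode.* Let $s=\lfloor\min(r',\rho N^{-1/3})\rfloor\ge1$. For binary $\omega$, take

$$
U_{n,k}=4\sqrt s\,\delta\,\omega_{n,k},\qquad V_{:,k}=\mathbf 1/(2\sqrt s),\qquad W_{:,k}=\mathbf 1_{I'_k}/2.
$$

Here $B=Ns$, $Q_0=2$, $\delta_0=1/(8s)$ and $\nu=\lfloor T/s\rfloor\ge1$. Since $\delta_0^2\nu\ge cT/s^3\ge c\sigma^2$,

$$
R\ge c\sigma^2\min(rN,\rho N^{2/3}).\tag{14}
$$

*Time mode.* Let $s=\lfloor\min(r',\rho K^{-1/3})\rfloor\ge1$, $Q=\lfloor(T/K)^{1/3}\rfloor\ge1$ and $\kappa'=\lfloor(\kappa-1)/2\rfloor\ge\kappa/4$. Form $\kappa'$ disjoint time windows, each with $Q$ slots of length $\lfloor T/(\kappa'Q)\rfloor$.

Take $U_{:,k}=\mathbf 1_{I_k}/2$ and $V_{:,k}=\mathbf 1/(2\sqrt s)$. In each window, $W_{:,k}$ equals $4\sqrt s\,\delta$ on at most one slot, and it vanishes elsewhere. Let $\Omega$ contain the choices in which no slot is used by more than $g=\lceil2s/Q\rceil$ columns. The row bound then holds with $\delta_0^2=1/(64sg)$.

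The other columns fill fewer than $Q/2$ slots of a window, so we may take $Q_0=1+\lceil Q/2\rceil$. Thus $\log Q_0\ge c\log(eT/\kappa)=cK/\kappa$. Also $B=s\kappa'$ and $\nu\ge cS/(s\kappa Q)\ge cK/\kappa$, because $s\le N$ and $Q\le T/K$. Finally, $gQ\le3\max(s,Q)$ and $\max(s,Q)^3\le S/(\sigma^2K)$, so

$$
\delta_0^2\nu\ge\frac{cS}{\kappa\max(s,Q)^3}\ge\frac{c\sigma^2K}\kappa .
$$

Therefore

$$
R\ge c\sigma^2\min(rK,\rho K^{2/3}).\tag{15}
$$

*Policy mode.* Let $J=\min(M,\lfloor\rho\rfloor)$ and $s=\min(r',\lfloor\rho/J\rfloor)$. Then $\min(rM,\rho)/2\le sJ\le\rho$. Take $U_{:,k}=\mathbf 1_{I_k}/2$, $W_{:,k}=\mathbf 1_{I'_k}/2$ and $\delta_0=1/(8J\sqrt s)$.

Split the lowest levels into $J$ consecutive blocks of length $\lfloor M/J\rfloor$. For binary $\omega$, set $V_{m,k}=4\{(i-1)\delta_0+\delta\omega_{k,i}\}$ on block $i$, and $V_{m,k}=4J\delta_0$ on the remaining levels.

Here $B=sJ$, $Q_0=2$, $\nu\ge S/(8s^2J)$ and $\delta_0^2\nu\ge cS/(sJ)^3\ge c\sigma^2$. If $\rho^2\le S$, then $\nu\ge1/8$, and the lemma gives $R\ge c\sigma^2sJ$. Otherwise $\sigma^2\rho=S/\rho^2<1$. In both cases,

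$$
R+1\ge c\sigma^2\min(rM,\rho).\tag{16}
$$

*Missing pattern.* Use noiseless outcomes, and let $v$ be the indicator of $\{m>M/2\}$. Then $\mathbb P(v_{X_{n,t}}=0)\in[1/3,1/2]$. Take $\Theta^*=u\circ v\circ\mathbf 1_{\{1\}}$, where $u$ consists of independent fair bits. Each bit is unobserved with probability at least $1/3$, and it then has posterior variance $1/4$. Hence $R\ge N/24$.

The same argument applies to $\mathbf 1_{\{1\}}\circ v\circ w$, where $w$ has fair bits in its first $\kappa-1$ entries and zeros elsewhere. It gives $R\ge(\kappa-1)/24$.

By concavity of $y\mapsto\min(ry,\rho y^{2/3})$,

$$
d_*\le\min(rN,\rho N^{2/3})+\min(rK,\rho K^{2/3})+\min(rM,\rho).
$$

Together with (14)–(16) and $R\ge c(N+\kappa)$, this proves (i).

*Least squares.* The upper bound in (ii) follows by integrating the tail in Theorem 4.1. In view of (i), it remains to find a least squares estimator with expected error at least $cK/S$.

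Take $\Theta^*=0$ without noise, and form $\kappa'$ disjoint windows of length $b=\lfloor T/\kappa'\rfloor\ge T/\kappa$. Let $a=\max(1,\lfloor\frac12\log_3b\rfloor)$. Each window contains $\lfloor b/a\rfloor$ disjoint intervals of length $a$. Independently, each has $v_{X_{1,t}}=0$ throughout with probability at least $3^{-a}$. As $\lfloor b/a\rfloor3^{-a}\ge1/3$, a window contains such an interval with probability at least $1-e^{-1/3}$.

Let $w$ indicate the first such interval in every window that has one. Then $\mathbf 1_{\{1\}}\circ v\circ w$ belongs to $\Gamma$ and vanishes at all observed entries, so it minimizes $L$. Its expected error is at least $c\kappa'a/S\ge cK/S$. ∎
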